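# Sampling Pages Uniformly with a Randomly Incomplete Backlink Index: A Threshold at One Half for Well-Mixed Graphs with Few Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for sampling web pages uniformly ask a search engine for inbound links, but no engine knows them all. We determine how many it must know when each link is indexed independently with a known probability $p$. We consider directed graphs on $n$ pages with polylogarithmic degrees, on which the backward random walk comes within a polylogarithmic factor of uniform in polylogarithmic time. If the graph also has few short directed cycles, there is a sharp threshold at $p=1/2$. For $p\ge 1/2$, our algorithm (FOREST-SAMPLE) returns a near-uniform page, and estimates any fixed bounded average, with polylogarithmically many queries. These guarantees are over the randomness of both the index and the algorithm. For each $p<1/2$, there are such graphs on which every crawler needs $\Omega(n)$ queries to find even one page from a set containing 99% of the graph. Without the condition on cycles, the same lower bound holds for every fixed $p<1$. The algorithm rests on an exact simulation, valid on every strongly connected graph: a random half of the inbound links suffices to give each page a uniformly random parent among *all* of its inbound links.

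## Introduction

Statistics about the web are usually inferred from a sample of its pages. A crawler that follows hyperlinks favors pages that can be reached in many ways. Correcting this bias requires information about inbound links, which cannot be read from the page itself.

Henzinger *et al.* (2000) reweight a crawl by estimated PageRank, and Bar-Yossef *et al.* (2000) obtain inbound links from a search engine. Rusmevichientong *et al.* (2001) analyze two extreme situations. Their DIRECTED-SAMPLE uses no inbound links and is uniform in the limit, with no bound on its running time. Their UNDIRECTED-SAMPLE has an explicit convergence bound, but needs every inbound link. As they point out, real indexes are incomplete. Lawrence and Giles (1999) found that no engine covered more than about 16% of the indexable pages.

Later theory has concentrated on the same extremes. With complete neighbor lists, the cost of sampling is governed by the product of the mixing time and the average degree (Chierichetti *et al.* 2016; Chierichetti & Haddadan 2018). With outbound links alone, even estimating the number of pages can require linearly many queries (Kanade, Mallmann-Trenn, & Verdugo 2017).

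The closest positive results assume exact in-degrees. Pitt (1987) divides by the in-degree at each step of a forward path to estimate sums over an acyclic graph without bias; see also Rote (2026). Lee, Kang, and Eun (2019) use the same weights in a crawler that is asymptotically uniform on strongly connected graphs, and they experiment with estimating in-degrees during the crawl.

In this paper, we study the range between the extremes. The engine holds each link independently with probability $p$, and repeating a query never recovers a missing link. On graphs where the backward walk mixes well and short directed cycles are rare, we show that the worst-case cost of sampling falls from linear to polylogarithmic exactly at $p=1/2$. Below the threshold, a sublinear crawler can miss almost the entire graph, so no reweighting of its observations can help. To our knowledge, this is the first sharp result on the index coverage needed for sampling.

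Three ingredients have precedents. Inverting binomial thinning through a generating function, and the special role of the rate $1/2$ in that inversion, go back to Goodman (1949) and Good and Toulmin (1956). Avoiding duplicates by assigning each object one parent is the idea behind reverse search (Avis & Fukuda 1996). Our hard graphs hide a path among decoys, as in the detection problem of Arias-Castro *et al.* (2008).

In the **Algorithm PARENT-TEST and Analysis** Section, we show how half an index simulates uniformly random parents. In the **Algorithm FOREST-SAMPLE and Analysis** Section, we build a sampler from this simulation and apply it to random graphs. In the **Lower Bounds** Section, we prove that neither the value $1/2$ nor the restriction on cycles can be dispensed with.

## Setup and Notation

Let $G=(V,E)$ be a strongly connected directed graph with $n$ pages. Parallel links are allowed if they can be told apart. The *index* contains each link independently with probability $p$. It is drawn once, before the crawl. We write $q=1-p$.

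A crawler knows $p$ and the name of one seed page. It may make two kinds of query:

- FETCH$(v)$ returns the content and outbound links of $v$.
- BACK$(v)$ returns the indexed links into $v$.

Names are arbitrary, and the crawler may query or output only pages whose names it has seen. Unless we say otherwise, $G$ is fixed and probabilities are over the index and the crawler's coins.

The *backward walk* moves from a page to the source of a uniformly chosen inbound link, indexed or not. Let $Q$ be its transition matrix and $\pi$ its stationary distribution. The crawler cannot run this walk. We use it to state our assumptions, which have parameters $\tau,\kappa\ge1$ and $\eta\ge 0$.

**Assumption 1** *For all $u,v\in V$,*
$$\frac1{\kappa n}\le Q^\tau(v,u)\le\frac\kappa n .$$

**Assumption 2** *For all $t\ge1$,*
$$\sum_{x\in V}\max\{Q^t(x,x)-\eta,\,0\}\le\kappa .$$

A family of graphs is *well mixed* if Assumption 1 holds and $\tau$, $\kappa$ and all degrees are polylogarithmic in $n$. It has *few short cycles* if Assumption 2 also holds with $\eta=0$. Our algorithm tolerates a small positive $\eta$ and arbitrary in-degrees as well.

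**Lemma 1** *Under Assumption 1, the following hold for every $U\subseteq V$.*

*(a) The values $\pi(u)$, and $Q^t(v,u)$ for $t\ge\tau$, lie in $[1/(\kappa n),\kappa/n]$.*

*(b) For all $t\ge0$, $\sum_vQ^t(v,U)\le\kappa n\,\pi(U)\le\kappa^2|U|$.*

*(c) For all $j\ge0$, the values $Q^{(j+1)\tau}(v,U)$, $v\in V$, differ by at most $e^{-j/\kappa}\kappa|U|/n$.*

*Proof.* The quantities in (a) are averages of entries in column $u$ of $Q^\tau$. For (b), use $1\le\kappa n\pi(v)$ and stationarity. For (c), every row of $Q^\tau$ dominates $1/\kappa$ times the uniform distribution. Applying $Q^\tau$ therefore shrinks the range of any function by a factor $1-1/\kappa$. Apply it $j$ times to $Q^\tau(\cdot,U)$. ■

With a complete index, well-mixed graphs are easy to sample. Suppose $|U|\le n/2$ and $e(U)$ pages of $U$ have an inbound link from outside $U$. The stationary backward walk is in $U$ at time $0$ and outside it at time $\tau$ with probability at least $|U|/(2\kappa^2n)$ and at most $\tau\kappa\,e(U)/n$. Hence $e(U)\ge|U|/(2\tau\kappa^3)$. By Cheeger's inequality, UNDIRECTED-SAMPLE needs only polylogarithmically many queries when $p=1$.

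## Algorithm PARENT-TEST and Analysis

Suppose that every page designates one of its inbound links as its *parent link*, uniformly and independently. A *parent oracle* reports whether a given link is the parent link of its target. We simulate this oracle without knowing any in-degree.

Let $p\ge1/2$. We keep each reported link with probability $1/(2p)$ and remember the decision, so we may assume that $p=1/2$. For $j\ge1$ and $k\ge0$, define
$$\psi_j(k)=\int_0^1x^{j-1}(2x-1)^k\,dx .$$

**Algorithm PARENT-TEST** (input: a known link $e$ into a page $v$)

1. If $e$ was tested before, repeat the answer. If another link into $v$ has been accepted, reject $e$.
2. Otherwise, let $j$ be the number of distinct links into $v$ tested so far, including $e$. Using BACK$(v)$, find the number $k$ of indexed links into $v$ that are not among these $j$.
3. Accept $e$ with probability
$$\frac{\psi_j(k)}{1-(j-1)\psi_j(k)} .$$

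Thus the first link tested at a page is accepted with probability $1/(k+1)$ if $k$ is even, and is rejected if $k$ is odd.

**Proposition 1** *Let $p\ge1/2$ and let $G$ be any strongly connected graph. Consider any adaptive procedure that accesses the index only through the answers of* PARENT-TEST*. These answers have exactly the same joint distribution as those of a parent oracle. Each test costs at most one query.*

*Proof.* Since $|2x-1|\le1$, we have $\psi_j(k)\le1/j$. Also $\psi_j(k)\ge0$. This is clear for even $k$, and for odd $k$ it follows by pairing $x>1/2$ with $1-x$. Hence step three specifies a valid probability. From the definition,
$$\tfrac12\psi_{j-1}(k)+\tfrac12\psi_{j-1}(k+1)=\psi_j(k)\qquad(j\ge2).\tag{1}$$

First suppose that the $d$ links into $v$ are tested in a fixed order $e_1,\dots,e_d$. Let $I_i$ indicate that $e_i$ is indexed, and let $k_j=\sum_{i>j}I_i$. We claim that
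$$\Pr\{e_i\text{ is accepted}\mid I_{j+1},\dots,I_d\}=\psi_j(k_j)\qquad(i\le j).\tag{2}$$
For $j=1$, this is step three. Assume it for $j-1$. Averaging over $I_j$ and using (1) gives (2) for all $i<j$. These acceptances are disjoint events, so with conditional probability $1-(j-1)\psi_j(k_j)$ none of them occurs. Step three then gives (2) for $i=j$.

At $j=d$, equation (2) says that each link is accepted with probability $\psi_d(0)=1/d$. So exactly one link is accepted, and it is uniform. Different pages use disjoint index bits and coins. Any fixed sequence of tests can be extended to cover all links, so the proposition holds for every fixed sequence.

Finally, fix the coins of an adaptive procedure. A string of answers then determines a sequence of tests. The probability of that string equals its probability under that fixed sequence, which is the same for both oracles. ■

## Algorithm FOREST-SAMPLE and Analysis

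Let $F(v)$ be the source of the parent link of $v$. Until it repeats a page, the sequence $v,F(v),F^2(v),\dots$ is a backward walk. After sufficiently many steps, its chance of being in a fixed set $A$ hardly depends on $v$. The distant descendants of $A$ should therefore form a uniform sample, and a crawler can find them by moving forward.

Given an accuracy $\varepsilon\in(0,1)$ and the parameters $\tau$ and $\kappa$, set
$$\delta=\frac{\varepsilon}{10},\qquad T=\tau\left(1+\left\lceil\kappa\ln\frac{\kappa^2}{\delta}\right\rceil\right),\qquad N=\left\lceil\frac{(T+1)^2\kappa^4}{\delta^3}\right\rceil .$$

**Algorithm FOREST-SAMPLE**

1. Let $A$ be the first $N$ pages found by breadth-first search along outbound links. If the search exhausts the graph, return $\mathcal D=V$.
2. Set $D_0=A$. The *lineage* of a member of $D_0$ consists of that page alone.
3. For $t=1,\dots,T$, apply PARENT-TEST to every link $(u,v)$ with $u\in D_{t-1}$. If the link is accepted and $v$ is not in the lineage that $u$ has in $D_{t-1}$, put $v$ in $D_t$, with that lineage extended by $v$.
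4. Return $\mathcal D=D_T$.

**Proposition 2** *Let $p\ge1/2$. Suppose that $G$ has out-degrees at most $\Delta$ and satisfies Assumptions 1 and 2 with $\eta\le\delta/(\kappa T^2)$. Then, from any seed:*

*(a) A uniformly chosen member of $\mathcal D$ (the seed, if $\mathcal D$ is empty) is within total variation distance $\varepsilon$ of uniform on $V$.*

*(b) For every $f:V\to[0,1]$ fixed independently of the index, with probability at least $1-\varepsilon$ the mean of $f$ over $\mathcal D$ is within $\varepsilon$ of its mean over $V$.*

*(c) The expected number of queries is $O\big(\Delta\tau^3\kappa^9\varepsilon^{-3}\log^3(2\kappa/\varepsilon)\big)$.*

*Proof.* We may assume that step one does not exhaust the graph. By Proposition 1, we may take the values $F(v)$ to be independent, with distributions $Q(v,\cdot)$. A page $v$ belongs to $D_t$ exactly when $v,F(v),\dots,F^t(v)$ are distinct and $F^t(v)\in A$. Thus $\Pr\{v\in D_t\}$ is the probability that a $t$-step backward walk from $v$ repeats no page and ends in $A$.

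By Lemma 1(b), $E|D_t|\le\kappa^2N$. Each member of $D_t$ costs at most $1+\Delta$ queries, which proves (c).

Let $\alpha=\max_vQ^T(v,A)$ and $\mu=n\alpha$. Stationarity gives $\pi(A)\le\alpha$, and Lemma 1 gives
$$\mu\ge N/\kappa,\qquad(1-\delta)\alpha\le Q^T(v,A)\le\alpha\quad\text{for all }v .$$
Summed over all starting pages, the probability of repeating a page and ending in $A$ is at most
$$\sum_{0\le i<j\le T}\ \sum_{v,x}Q^i(v,x)\,Q^{j-i}(x,x)\,Q^{T-j}(x,A).$$
For each pair $i<j$, write $Q^{j-i}(x,x)\le\eta+r(x)$, where $r\ge0$ and $\sum_xr(x)\le\kappa$. By Lemma 1(b), the term $\eta$ contributes at most $\eta\kappa\mu$ and the term $r$ at most $\kappa^3$. The total is at most $T^2(\eta\kappa\mu+\kappa^3)\le2\delta\mu$. Therefore
$$\Pr\{v\in\mathcal D\}\le\alpha\quad\text{for all }v,\qquad E|\mathcal D|\ge(1-3\delta)\mu .\tag{3}$$

Next, let $Y_f=\sum_{v\in\mathcal D}f(v)$, and expand $E[Y_f^2]$ over pairs of pages and their possible lineages. Disjoint lineages occur independently, so they contribute at most $(EY_f)^2$.

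For the remaining pairs, condition on the lineage $\omega$ of $v$. If the lineage of $u$ first meets $\omega$ after $i$ steps, at the page $x$, then those steps use only the parents of distinct pages outside $\omega$. This has conditional probability at most $Q^i(u,x)$. By Lemma 1(b), the sum over $u$, $i$ and $x\in\omega$ is at most $(T+1)^2\kappa^2$. Hence
$$\operatorname{Var}Y_f\le(T+1)^2\kappa^2\,E|\mathcal D|\le\delta^3\mu^2 .$$

Let $\bar f$ be the mean of $f$ over $V$. By (3), $EY_f/\mu\in[\bar f-3\delta,\bar f]$. Chebyshev's inequality shows that, with probability at least $1-\delta$,
$$\bar f-4\delta\le Y_f/\mu\le\bar f+\delta .\tag{4}$$
Apply (4) to $f$ and to the constant $1$. With probability at least $1-2\delta$, the sample mean differs from $\bar f$ by at most $5\delta/(1-4\delta)\le\varepsilon$. This proves (b).

Finally, by (3) and (4), the page chosen in (a) lies in a given set $U$ with probability at most
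$$\delta+\frac{\alpha|U|}{(1-4\delta)\mu}\le\frac{|U|}n+\varepsilon .$$
This proves (a). ■

The assumptions hold for typical sparse graphs. The *directed configuration model* matches prescribed outbound and inbound link ends uniformly at random. Suppose all in-degrees and out-degrees lie in $[2,\Delta]$, for a constant $\Delta$. With probability $1-o(1)$, the graph is strongly connected and its random walk has two properties:

- Its total variation mixing time, from the worst start, is $O(\log n)$ (Bordenave, Caputo, & Salez 2018, Theorem 1).
- Its stationary probabilities are all within a factor $(\log n)^{O(1)}$ of $1/n$ (Caputo & Quattropani 2020, Theorems 1.3 and 1.5).

**Corollary 1** *Fix $p\ge1/2$, $\varepsilon$ and the seed. With probability $1-o(1)$, a graph from this model is well mixed and has few short cycles, so Proposition 2 applies with a polylogarithmic query bound. Conclusions (a) and (b) persist, with $\varepsilon+o(1)$ in place of $\varepsilon$, if the engine instead indexes each page, with all its outbound links, independently with probability $p$.*

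*Proof.* The reversed graph comes from a model of the same kind. For some $\tau=O(\log^2n)$, every row of $Q^\tau$ is therefore within $n^{-2}$ of $\pi$, which gives Assumption 1.

Generate the matching as a backward walk from $x$ proceeds. A return to $x$ requires some newly matched link to have source $x$, so $E\,Q^t(x,x)\le t\Delta/(2n-t)$. By Markov's inequality, $\sum_{t=1}^{\tau}\operatorname{tr}Q^t\le\Delta\tau^2\log n$ with probability $1-o(1)$. Lemma 1(a) covers $t>\tau$. Enlarging $\kappa$ gives Assumption 2 with $\eta=0$.

For the last claim, expose all links at every queried page. As long as the exposed links form an undirected tree, the index bits counted by PARENT-TEST belong to links with distinct sources. The runs under the two kinds of index can thus be coupled until a cycle is exposed. With probability $1-o(1)$, the run with independently indexed links ends within $n^{1/3}$ queries. That many queries expose a cycle with probability $O(n^{-1/3})$. By Markov's inequality, the coupling fails with probability $o(1)$ on all but a vanishing fraction of graphs. ■

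## Lower Bounds

Suppose we arrive at a page with two inbound links. With probability $q$ the other link is missing from the index, and the page appears to have only one. In a region where every page has two inbound and two outbound links, about $(2q)^t$ paths of length $t$ from a given page appear to be free of merges. When $p<1/2$, these paths multiply and can conceal one that really is free of merges.

**Proposition 3** *Fix $p<1/2$ and $\varepsilon>0$. There is a constant $c>0$ and, for infinitely many $n$, a distribution over $n$-page graphs, each with a seed and a set $H$ of at least $(1-\varepsilon)n$ pages, such that:*

*(a) Every graph has degrees $O(\log n)$ and satisfies Assumption 1 with $\tau=O(\log^5n)$ and $\kappa=O(\log^7n)$.*

*(b) Every graph satisfies Assumption 2 with $\eta=0$.*

*(c) Any crawler making at most $cn$ queries sees the name of a page in $H$ with probability at most $1/n$, taken over the graph, the index and its coins.*

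**Proposition 4** *If (b) is omitted, Proposition 3 holds for every fixed $p<1$.*

For any such crawler, there is consequently a graph on which its output is at distance at least $1-\varepsilon-1/n$ from uniform. It also cannot tell whether a statistic equals $0$ throughout $H$ or $1$ throughout $H$. By Markov's inequality, crawlers with expected cost $o(n)$ fail in the same way.

Both propositions follow from one construction and three lemmas. Implied constants may depend on $p$ and $\varepsilon$.

### Construction

We use Case A for Proposition 3 and Case B for Proposition 4.

| Case | $\lambda$ | $\beta$ | $\Lambda$ |
|---|---|---|---|
| A | $2q$ | $1/2$ | $0$ |
| B | $1+q$ | $q/(1+q)$ | $L$ |

In both cases $\lambda>1$. Choose an integer $K\ge1$ such that $\gamma=\ln\frac{\lambda K}{K+2}>0$. For a large integer $b$, let
$$a=2^b,\quad w=Ka,\quad S=w+2a,\quad L=\lceil8\gamma^{-1}\ln a\rceil,\quad\ell=L^3 .$$

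**Rooms and wires.** A *room* consists of pages $z_0,\dots,z_\Lambda$, with links in both directions between consecutive pages. Its left entrance is at $z_0$. Its right entrance and its left and right exits are at $z_\Lambda$. In Case A, a room is a single page. A *wire* is a directed path with $2\ell$ internal pages, whose middle link separates two halves of $\ell$ pages each.

**Lanes.** There are $a$ lanes. Lane $i$ has a *root* in layer $0$, which is a single page with a left and a right exit. It has one *true room* in each of the layers $1,\dots,L$.

Choose independent sides $\xi_{it}$, each equal to left with probability $\beta$. A *lane wire* joins the $\xi_{it}$ exit of the lane in layer $t-1$ to the $\xi_{it}$ entrance of its true room in layer $t$.

The true room in layer $L$ has no exits. Instead, its page $z_\Lambda$ links to a *vault*, which consists of a first page and a last page joined by $C$ parallel directed paths with $L\ell$ internal pages each. Here $C$ is a large constant. The set $H$ is the union of the vaults.

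In Case B only, whenever $\xi_{it}$ is right, an *extra wire* joins the last page of the lane's vault to the left entrance of true room $t$. Whenever $\xi_{it}$ is left, we instead add $2\ell$ pages to one path of the vault, so that $n$ is not random. In both cases, all other entrances of true rooms are unused.

**Decoys.** Each of the layers $1,\dots,L$ also contains $w$ *decoy* rooms. On each side, left and right, the layer has $S$ *slots*: the $w$ decoy entrances on that side and $2a$ *drains*. A final layer $L+1$ has $S$ slots on each side, all of them drains.

For each layer $t\ge1$ and each side, take the exits of layer $t-1$ on that side that carry no lane wire. There are at most $w+a=S-a$ of them. Add dummy exits to make $S$ in all, and wire these $S$ exits to the $S$ slots by an independent, uniformly random bijection. The dummy exits are shared evenly among the last pages of the vaults, so each vault has $\Theta(L)$ of them.

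**Return network.** The wires to the drains end at $a$ *collector* pages, equally many at each. The collectors form level $0$ of a butterfly. Its pages are the pairs $(j,x)$ with $0\le j\le b$ and $x\in\{0,1\}^b$. Page $(j-1,x)$ links to $(j,x)$ and to $(j,x')$, where $x'$ is $x$ with bit $j$ flipped.

Each page of level $b$ is joined to its own root by a *delay line*. This is a series of $h$ stages, where stage $r=0,\dots,h-1$ consists of two parallel directed paths of lengths $2$ and $2+2^r$. We fix $M=2^h=\Theta(L\ell)$ in the proof of Lemma 2, independently of $C$.

The seed is a collector, and names are assigned by a uniformly random permutation. Every room lists its internal links, left exit and right exit in the same order.

There are $O(aL\ell)$ pages outside the vaults, with a constant independent of $C$. For large $C$, we thus have $|H|\ge(1-\varepsilon)n$. Moreover, $n=\Theta(aL^4)$ and $L=\Theta(\log n)$.

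### Analysis

**Lemma 2** *Every graph produced by the construction satisfies (a). In Case A, it also satisfies (b).*

*Proof.* All degrees are $O(L)$. A backward crossing of a delay line takes $2h+U$ steps, where $U$ is uniform on $\{0,\dots,M-1\}$. A backward crossing of the whole butterfly takes $b$ steps and ends at a uniform collector. We call such an arrival a *renewal*. A *tour* is the walk from a uniform collector until just before the next renewal.

*Rooms and lanes.* Let $\phi=1/(\Lambda+2)$. The backward walk enters a room at $z_\Lambda$ and performs a simple random walk there. If both entrances are wired, it leaves through the left one with probability $\phi$. It visits any given page of the room with probability at least $\phi$, and its expected stay is at most $(\Lambda+2)^2$.

A tour passes through a drain, then through decoys in decreasing layers, and then into one lane, which it can leave only through the root. In Case B, an extra wire may send it back to the vault. Each attempt to reach the root succeeds with probability at least $(1-\frac1{L+2})^L\ge1/e$. Call the journey to a root, from a collector or from any page outside the return network, a *trip*. Every trip has expected length $O(L\ell)$, independently of $C$ and $M$.

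*Visits during a tour.* Each drain is used with the same probability $\theta=\Theta(1/(aL))$. We claim that each decoy is entered with probability in $[\theta,\theta/\phi]$. By downward induction on the layer, the wire at its left exit is used with probability in $[\phi\theta,\theta]$. The wire at its right exit is used with probability in $[(1-\phi)\theta,(1-\phi)\theta/\phi]$. Adding these proves the claim.

Thus every wire ending in a slot is used with probability between $\phi\theta$ and $\theta/\phi=O(1/a)$. Each lane is the source of $O(L)$ such wires, so it is entered with probability $O(L/a)$. The probability of visiting a butterfly page above level $0$ is an average of these lane probabilities. It follows that the expected number of visits to any page $u$ in a tour satisfies
$$g(u)=O(L^3/a).\tag{5}$$

In the other direction, each vault is entered through a dummy exit with probability at least $\phi\theta$. Hence every page $u$ is reached with probability $\Omega(\phi^2\theta)$ by routes that use $O(L)$ rooms and wires and at most one vault. For a butterfly page, we again average over the lanes.

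Conditioning on such a route conditions each room visit on an event of probability at least $\phi$. The conditional expected time in a room is therefore at most $(\Lambda+2)^3=O(\ell)$. So the conditional expected time spent outside the return network before reaching $u$ is $O(L\ell)$, again independently of $C$ and $M$.

Choose $M$ to be the smallest power of two that is at least twenty times this bound and the bound for trips. By Markov's inequality, each of these times is at most $M/10$ with probability at least $1/2$.

*Lower bound on $Q^t$.* Start at any page $v$ and wait until the walk is at a root. Follow it through five further renewals, and then to its first visit to $u$ in the next tour, if there is one. The elapsed time is $Y+U_1+\dots+U_5$, where the $U_i$ are the delays preceding those five renewals. They are independent of $Y$ and of whether $u$ is visited.

With probability $\Omega(\phi^2\theta)$, the page $u$ is visited, and the five trips and the final partial trip each take at most $M/10$ steps. Allowing for partial crossings of the return network at both ends, we then have
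$$Y\le 2M+7(2h+b)+6M/10\le3M .$$
For every integer $s\in[M,4M]$, we have $\Pr\{\sum U_i=s\}=\Omega(1/M)$. Indeed, if $U_1,\dots,U_4$ are within $M/100$ of $s/5$, then one admissible value of $U_5$ gives the sum $s$. Therefore
$$Q^{4M}(v,u)=\Omega(\phi^2\theta/M)=\Omega\big(1/(nL^3)\big).$$
The same bound holds at all later times.

*Upper bound on $Q^t$.* From any page, a renewal occurs within $2M$ steps with probability at least $1/2$. Take $\tau=2Mb=O(L^5)$. The probability of no renewal by time $\tau$ is at most $2^{-b}=1/a$. Decomposing at the last renewal and using (5),
$$Q^\tau(v,u)\le1/a+g(u)=O(L^7/n).$$
This proves (a).

*Cycles.* In Case A, every directed cycle contains a collector. Each collector $x$ has $Q^t(x,x)\le1/a$ for $t\ge1$. Rotating closed walks so that they start at a collector gives $\operatorname{tr}Q^t\le t$. We take $\kappa\ge\tau$ and use Lemma 1(a) for $t>\tau$ to obtain (b). ■

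We next reduce crawling to a game. The player begins with the roots. A move *opens* a previously unopened exit of a root or of a discovered room. The answer says where its wire ends, and has one of three forms:

- a specified drain;
- a specified room that was discovered earlier;
- a new room, together with a *flag*.

The flag is $1$ if the room's other entrance has a wire whose last link is indexed, and $0$ otherwise. The player is not told whether a room is true. The game ends in a win when a true room in layer $L$ is discovered.

**Lemma 3** *If a crawler sees a page of $H$ within $R$ queries with probability $\rho$, then some player wins within $R/\ell$ moves with probability at least $\rho-np^\ell$.*

*Proof.* Modify the engine so that it withholds the middle link of each wire until the source of that link has been fetched. This changes the crawler's view only if it travels backward through the entire second half of some wire. That requires $\ell$ specified links all to be indexed, so the probability of any change is at most $np^\ell$.

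With the modified engine, the first half of a wire can be entered only from its start. Crossing its middle link requires fetching all $\ell$ pages of that half. The player opens the corresponding exit when the last of these fetches is made, and so makes at most $R/\ell$ moves. Before a win, the crawler can reach neither a vault nor the first half of a wire leaving a vault.

The player can generate the crawler's view from the answers. The return network and the second halves of the drain wires are fixed. On discovering a room, the player creates its pages, the second half of the wire just opened, and the first halves of its outgoing wires. If the flag is $1$, it also creates the second half of the wire at the other entrance, with its last link indexed. If the flag is $0$, that half is inaccessible. It is created, with its last link unindexed, only if a later move arrives there.

Until a win, these pieces have the same form for true rooms and decoys. All other index bits are independent of the answers and are drawn as needed. New pages receive uniformly random unused names. ■

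**Lemma 4** *A player making at most $B$ moves wins with probability at most $aB\,e^{B/a-\gamma L}$.*

*Proof.* We may assume that the player is deterministic. We reveal the bijections as needed, so each opened exit without a lane wire receives a uniformly random unused slot on its side of the next layer. Fix a lane $i$, and condition on the sides $\xi_{jt}$ of all other lanes.

We compare the game with a reference process $P_0$. In $P_0$, lane $i$ has no true rooms, and both exits of its root receive random slots. Each of the layers $1,\dots,L$ has $w+1$ decoys, and so has $S+1$ slots on each side. All other rules are unchanged. The player stops on any transcript that is impossible in the real game.

Let $z$ be a transcript that can end with a win in lane $i$, and let $P(z)$ be the probability that the real game produces $z$ and ends in this way. A true room can be discovered only along its lane wire. Tracing the discoveries back from the final room therefore identifies all true rooms of lane $i$ and all the sides $\xi_{it}$.

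Consider a layer $t\le L$. Suppose that $z$ discovers $v$ decoys there. Excluding lane wires, suppose that it opens $m$ wires into the layer on side $\xi_{it}$ and $m'_t$ on the other side. Write $(x)_k=x(x-1)\cdots(x-k+1)$. The choices of slots contribute the factors
$$\frac{(w)_v}{(S)_m\,(S)_{m'_t}}\ \text{ to }P(z),\qquad\frac{(w+1)_{v+1}}{(S+1)_{m+1}\,(S+1)_{m'_t}}\ \text{ to }P_0(z),$$
because the true room of lane $i$ is one more decoy in $P_0$. Since $m'_t\le S-a$, the second factor divided by the first is
$$\frac{w+1}{S+1}\left(1+\frac{m'_t}{S+1-m'_t}\right)^{-1}\ge\frac K{K+2}\,e^{-m'_t/a}.$$

Two other factors differ. The probability of the side $\xi_{it}$ appears only in $P(z)$, and the flag of the true room may have a different distribution. Their joint contribution to $P_0(z)/P(z)$ is as follows.

- In Case A, the true room has flag $0$, while a decoy has flag $0$ with probability $q$. The contribution is $q/(1/2)=\lambda$.
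- In Case B with $\xi_{it}$ left, the same reasoning gives $q/\beta=\lambda$.
- In Case B with $\xi_{it}$ right, the extra wire gives the true room the same flag distribution as a decoy. The contribution is $1/(1-\beta)=\lambda$.

All remaining factors, including those of layer $L+1$, agree. Since $\sum_tm'_t\le B$,
$$P(z)\le e^{B/a-\gamma L}P_0(z).$$
The transcripts of any one length have total $P_0$-probability at most $1$. Summing over the $B$ lengths, removing the conditioning, and summing over the $a$ lanes proves the lemma. ■

We can now prove Propositions 3 and 4.

*Proof.* Lemma 2 gives (a) and, in Case A, (b). Let $B=\lfloor\gamma aL/2\rfloor$. Then $B\ell\ge cn$ for a constant $c>0$. By Lemmas 3 and 4, a crawler making at most $cn$ queries sees a page of $H$ with probability at most
$$np^\ell+aB\,e^{-\gamma L/2}\le np^\ell+\frac{\gamma L}{2a^2}.$$
Since $\ell=\Theta(\log^3n)$ and $a=\Theta(n/\log^4n)$, this is less than $1/n$ for large $n$. ■

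## Conclusion

We determined how complete a random backlink index must be for efficient sampling from well-mixed directed graphs. For fixed $p$ and fixed small error, the worst-case number of queries is as follows, both for sampling a page and for estimating a bounded average.

| Graphs | $p<1/2$ | $1/2\le p<1$ | $p=1$ |
|---|---|---|---|
| Well mixed, few short cycles | $\Theta(n)$ | polylogarithmic | polylogarithmic |
| Well mixed | $\Theta(n)$ | $\Theta(n)$ | polylogarithmic |

The linear upper bounds come from an exhaustive crawl. The positive results for $p<1$ average over the index, so they do not cover statistics that depend on the index itself. We have not optimized the polynomial in Proposition 2 or tested the algorithm on web data.

Two questions remain. The first is how the threshold moves from $1/2$ to $1$ as the backward walk is allowed to revisit pages more often. The second is what can be guaranteed, beyond the random graphs of Corollary 1, when omissions from the index are correlated.

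## References

Arias-Castro, E.; Candès, E. J.; Helgason, H.; and Zeitouni, O. 2008. Searching for a trail of evidence in a maze. *Annals of Statistics* 36(4):1726–1757.

Avis, D., and Fukuda, K. 1996. Reverse search for enumeration. *Discrete Applied Mathematics* 65:21–46.

Bar-Yossef, Z.; Berg, A.; Chien, S.; Fakcharoenphol, J.; and Weitz, D. 2000. Approximating aggregate queries about web pages via random walks. In *Proceedings of the 26th International Conference on Very Large Data Bases*.

Bordenave, C.; Caputo, P.; and Salez, J. 2018. Random walk on sparse random digraphs. *Probability Theory and Related Fields* 170:933–960.

Caputo, P., and Quattropani, M. 2020. Stationary distribution and cover time of sparse directed configuration models. *Probability Theory and Related Fields* 178:1011–1066.

Chierichetti, F.; Dasgupta, A.; Kumar, R.; Lattanzi, S.; and Sarlós, T. 2016. On sampling nodes in a network. In *Proceedings of the 25th International World Wide Web Conference*.

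Chierichetti, F., and Haddadan, S. 2018. On the complexity of sampling vertices uniformly from a graph. In *Proceedings of ICALP 2018*.

Good, I. J., and Toulmin, G. H. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43:45–63.

Goodman, L. A. 1949. On the estimation of the number of classes in a population. *Annals of Mathematical Statistics* 20(4):572–579.

Henzinger, M.; Heydon, A.; Mitzenmacher, M.; and Najork, M. 2000. On near-uniform URL sampling. In *Proceedings of the 9th International World Wide Web Conference*, 295–308.

Kanade, V.; Mallmann-Trenn, F.; and Verdugo, V. 2017. How large is your graph? arXiv:1702.03959.

Lawrence, S., and Giles, C. L. 1999. Accessibility of information on the web. *Nature* 400:107–109.

Lee, C.-H.; Kang, M.; and Eun, D. Y. 2019. Non-Markovian Monte Carlo on directed graphs. arXiv:1902.00180.

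Pitt, L. 1987. A note on extending Knuth's tree estimator to directed acyclic graphs. *Information Processing Letters* 24(3):203–206.

Rote, G. 2026. Estimating the number of nodes and paths in a DAG by following a random path. arXiv:2610.38586.

Rusmevichientong, P.; Pennock, D. M.; Lawrence, S.; and Giles, C. L. 2001. Methods for sampling pages uniformly from the World Wide Web. In *AAAI Fall Symposium on Using Uncertainty Within Computation*.
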